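# Finite-Sample Valid and Efficient Confidence Bands for Distributional Treatment Effects with Arbitrary Machine Learning Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Byambadalai, Oka and Yasui (2024) proved a functional central limit theorem for a cross-fitted, regression-adjusted estimator of potential outcome distributions. Their theorem is asymptotic, and it requires an $o(n^{-1/4})$ learning rate and an entropy bound. We give a finite-sample replacement whose remainder is computed from the data. It yields a simultaneous band with coverage at least $1-\alpha$ for every sample size, every distribution and every learner, including inconsistent and unstable learners. If the learner has error $\tau$, the half-width is at most $1+\varepsilon$ times the efficient Gaussian half-width, plus $O(\tau\sqrt{\log n/n}+\log^2 n/(\varepsilon n))$. The leading constant is optimal, the second term has the optimal order for polynomial learning rates, and the third is optimal up to $\log^2 n$. We also show that $\tau\sqrt{\log n}\to0$ is the sharp rate condition for the original limit theorem when no entropy bound is imposed. Beyond this threshold, the coverage of the uncorrected bootstrap band can tend to zero.

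## 1. Introduction

A randomized experiment identifies the whole outcome distribution under each treatment. Pre-treatment covariates help to estimate these distributions more precisely. Byambadalai, Oka and Yasui (2024), henceforth BOY, predict the event $\{Y\le y\}$ from covariates by machine learning and use the cross-fitted predictions to adjust the empirical distribution function. Their main result, Theorem 5.1 of that paper, says that the estimation error is asymptotically an empirical process with a Gaussian limit. A multiplier bootstrap then gives confidence bands.

This guarantee rests on rate and entropy conditions that an experimenter cannot check, and it says nothing at a given sample size. The Dvoretzky–Kiefer–Wolfowitz (DKW) band has neither weakness, but it ignores the covariates. We ask whether one band can have the unconditional validity of the DKW band and the width of the adjusted one.

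We show that it can. The main obstacle is that cross-fitting leaves the folds dependent, and an unstable learner can turn this dependence into an error that the bootstrap misses. We therefore refit the learner on $O(\log n)$ disjoint blocks and measure how much the refits disagree with the cross-fitted predictors. With high probability, this observed disagreement bounds the distance from all the cross-fitted predictors to one nonrandom function. That function never has to be found. Its existence reduces the problem to an i.i.d. sum with a known error bound.

The paper makes four contributions. First, we find the sharp rate condition under which the theorem of BOY holds without an entropy assumption. Second, and most importantly, we prove a linear expansion with a computable remainder and construct a band that is valid in finite samples for any learner. Third, we bound the width of this band by the efficient width plus lower-order terms, and we give a version that is efficient at every distribution. Fourth, we prove a lower bound for each term in the width.

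Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 defines the estimator and the band. Section 5 states the results, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Related Work

**Regression Adjustment for Distributional Effects.** The theory in BOY builds on Belloni et al. (2017) and Chernozhukov et al. (2018). For average effects with known assignment probabilities, consistency of the learner is enough (Wager et al., 2016). Byambadalai et al. (2025) treat covariate-adaptive designs under a high-level condition on the learner and derive the efficiency bound. Hirata et al. (2026) allow partially observed outcomes. With known weights they need no rate, but they assume consistency and an entropy bound for the fitted scores. All these guarantees are asymptotic, and Hirata et al. leave finite-sample calibration for future work.

**Finite-Sample Validity with Efficiency.** Romano and Wolf (2000) combined these two properties for a bounded mean. Later work on means and regression coefficients includes Austern and Mackey (2022), Derumigny et al. (2025), Ming et al. (2026), and Ramdas and Martinez-Taboada (2026). Sandoval et al. (2026) give nonasymptotic intervals for average treatment effects. Arlot et al. (2010) justify resampled quantiles in finite samples under symmetry. Our target is a function, our summands are not symmetric, and an unrestricted learner makes them dependent. We know of no earlier band for this problem that is both valid in finite samples and efficient.

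**Algorithmic Stability.** Kim and Barber (2023) show that stability cannot be tested with useful power unless the available data are much larger than the training set. Our refits use small training sets, in line with that restriction. The argument adapts the metric median device (Nemirovsky and Yudin, 1983; Nissim et al., 2007; Hsu and Sabato, 2016). Using the spread of a few independent fits as a confidence statement is also the idea behind the HulC (Kuchibhotla et al., 2024).

**Gaussian Approximation of Maxima.** We use the smooth maximum and Slepian interpolation, as in Chernozhukov et al. (2013). Chernozhukov et al. (2026) obtain sharp rates over rectangles, with unspecified absolute constants. Their work also uses logistic smoothing, entropy bounds and comparisons of expected maxima. Our Lemmas A.2 and A.3 belong to this circle of ideas, and we claim no new approximation rate. We prove them because the band needs numerical constants and must allow vanishing variances.

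## 3. Setup and Parameters

### 3.1 Setup and Notation

We observe i.i.d. copies $Z_i=(X_i,W_i,Y_i)$, $i\le n$, of $Z=(X,W,Y)$. Here $X\in\mathbb R^{d_x}$, $W\in\{1,\dots,K\}$ with $K\ge2$, and $Y=Y(W)\in\mathbb R$.

**Assumption 3.1.** $W$ is independent of $(X,Y(1),\dots,Y(K))$. The probabilities $\pi_w=P(W=w)$ are known and positive.

Let $\mathcal P$ be the set of all laws satisfying this assumption with the given $\pi_w$, and put $b=\max_w1/\pi_w$. Define

$$
\theta_y^{(w)}=P(Y(w)\le y),\qquad \gamma_y^{(w)}(x)=P(Y(w)\le y\mid X=x).
$$

Suprema over thresholds run over a fixed countable set $\mathcal Y$, and $\|f\|_\infty=\sup_{w,y}|f_y^{(w)}|$. Countability serves only to ensure measurability. By right-continuity, a band over $\mathcal Y=\mathbb Q$ is a band over $\mathbb R$.

For a random variable $U$, write $Q_U(u)=\inf\{r:P(U\le r)\ge u\}$. Fix $\alpha\in(0,1/2]$ and a number of folds $L\ge2$. Constants $C$ depend only on $(\alpha,b,K,L)$.

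### 3.2 Parameters of Interest

Let $T$ be any fixed nonempty set of contrasts of the form

$$
t(\theta)=\sum_{s=1}^4c_s\,\theta^{(w_s)}_{y_s},\qquad c_s\in\{-1,0,1\},\quad y_s\in\mathcal Y .
$$

Put $\|f\|_T=\sup_{t\in T}|t(f)|$, so that $\|f\|_T\le4\|f\|_\infty$.

This covers the distribution functions, the distributional treatment effect (DTE) $\theta_y^{(w)}-\theta_y^{(w')}$, and the effect on the probability of any interval. Inverting a band for the distribution functions gives simultaneous bands for quantile effects, even with discrete outcomes (Chernozhukov et al., 2020).

## 4. Regression-Adjusted Estimator and Confidence Band

**Learners.** A *predictor* is a family $g=(g_y^{(w)})$ of measurable maps from $\mathbb R^{d_x}$ to $[0,1]$ such that, for each $w$, $y\mapsto g_y^{(w)}$ is a right-continuous step function with at most $n$ jumps. A *learner* is any measurable rule that turns a data set and an independent random seed into a predictor.

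The step-function requirement does not restrict the supervised method in BOY. That method is applied to the labels $1\{Y_i\le y\}$, which change only at observed outcomes. Running it once per distinct label vector and clipping to $[0,1]$ gives a predictor. We do not require monotonicity in $y$.

Distances between predictors, or between other families of functions such as $\gamma$, are measured by

$$
d(g,g')=\sup_{w,y}\|g_y^{(w)}-g_y'^{(w)}\|_{L^2(P_X)}.
$$

**Moment condition.** Define

$$
\Psi_y^{(w)}(Z;g)=\frac{1\{W=w\}}{\pi_w}\big(1\{Y\le y\}-g_y^{(w)}(X)\big)+g_y^{(w)}(X),\qquad \psi(Z;g)=\Psi(Z;g)-\theta .
$$

For every nonrandom $[0,1]$-valued family $g$, we have $E\psi(Z;g)=0$ and $\|\psi(Z;g)\|_\infty\le b$. Write $S_g=\sum_i\psi(Z_i;g)$, and let $\mathbb G_g$ be the centered Gaussian process with the covariance of $\psi(Z;g)$. Set

$$
q(P,g)=Q_{\|\mathbb G_g\|_T}(1-\alpha),\qquad q(P)=q(P,\gamma).
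$$

The process $\mathbb G_\gamma$ is the limit in BOY, so $q(P)/\sqrt n$ is the ideal half-width.

**Estimation procedure.** Assign the indices to folds $I_1,\dots,I_L$ by their residue modulo $L$. Let $\hat\gamma_\ell$ be trained outside $I_\ell$, and let $\ell(i)$ be the fold of $i$. The estimator is

$$
\hat\theta=\frac1n\sum_{i=1}^n\Psi(Z_i;\hat\gamma_{\ell(i)}).
$$

It solves the sample moment condition of BOY with the known $\pi_w$. Remark 5.6 covers their version with empirical arm frequencies.

**Algorithm 1 (Audited band).** Set $\lambda=4\log(9Kn/\alpha)$ and $J=\lceil8\lambda\rceil$. If $n<JL$, return $\hat h=\infty$. Otherwise:

1. *Refit.* Take disjoint blocks $B_1,\dots,B_J$, each of $\lfloor n/J\rfloor$ consecutive indices. Train $\hat g_j$ on $B_j$, using i.i.d. seeds.

2. *Measure disagreement.* Compute
$$
\hat d_{\ell j}^{\,2}=\sup_{w,y}\frac1{|I_\ell\setminus B_j|}\sum_{i\in I_\ell\setminus B_j}\big(\hat\gamma_{\ell,y}^{(w)}(X_i)-\hat g_{j,y}^{(w)}(X_i)\big)^2 .
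$$
For each $\ell$, take the $\lceil3J/4\rceil$-th smallest of $\hat d_{\ell1},\dots,\hat d_{\ell J}$. Let $\hat D$ be the largest of these $L$ numbers, and put
$$
\hat r=5b\big(\hat D\sqrt{L\lambda/n}+3L\lambda/n\big).
$$

3. *Bootstrap.* With independent uniform signs $\epsilon_i$, let
$$
\hat S^*=\sum_i\epsilon_i\{\Psi(Z_i;\hat\gamma_{\ell(i)})-\hat\theta\}.
$$
Let $\hat Q$ be the quantile function of $\|\hat S^*\|_T/n$ given the data and the fits.

4. *Report* $t(\hat\theta)\pm\hat h$ for all $t\in T$, where
$$
\hat h=\inf_{\alpha/n\le\eta\le\alpha/10}\Big\{\hat Q(1-\alpha+3\eta)+\frac{32b\lambda^2}{\eta n}\Big\}+16\hat r .
$$

We call $t(\hat\theta)\pm\hat Q(1-\alpha)$ the *uncorrected band*. Except in coverage statements, we assume $n\ge JL$ from now on.

## 5. Asymptotic Distribution and Finite-Sample Guarantees

We first determine how far the asymptotic theorem extends when only a rate is assumed.

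**Theorem 5.1 (Sharp rate condition).**

(a) For every $P\in\mathcal P$ and every learner, with probability at least $1-\alpha/n$,

$$
\big\|\sqrt n(\hat\theta-\theta)-n^{-1/2}S_\gamma\big\|_\infty\le C\Big(\max_\ell d(\hat\gamma_\ell,\gamma)\sqrt{\log n}+\frac{\log n}{\sqrt n}\Big).
$$

Also, $n^{-1/2}S_\gamma\rightsquigarrow\mathbb G_\gamma$ in $\ell^\infty(\mathcal Y)^K$ uniformly over $\mathcal P$. Hence $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathbb G_\gamma$ uniformly over any classes on which $\max_\ell d(\hat\gamma_\ell,\gamma)\sqrt{\log n}\to0$ in probability uniformly.

(b) Let $K=L=2$, $\pi_1=1/2$ and $\mathcal Y=\mathbb Q$, and let $T$ consist of the values of the first distribution function. For any sequence $\tau_n\in(0,1/4]$ there are laws and learners for which, with probability tending to one, $\max_\ell d(\hat\gamma_\ell,\gamma)\le\tau_n$ and the left side in (a) is at least $\tfrac12\tau_n\sqrt{\log n}$. If $\tau_n\sqrt{\log n}\to\infty$, the coverage of the uncorrected band tends to zero.

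Thus cross-fitting and consistency together do not justify the usual band. Our main theorem needs no condition on the learner.

**Theorem 5.2 (Computable remainder and finite-sample coverage).** Fix any $P\in\mathcal P$ and any learner.

(a) There is a nonrandom predictor $g_0$ such that, with probability at least $1-\alpha/n$,

$$
\Big\|\hat\theta-\theta-\frac1n\sum_{i=1}^n\psi(Z_i;g_0)\Big\|_\infty\le\hat r .
$$

(b) For every $n$,

$$
P\big(|t(\hat\theta)-t(\theta)|\le\hat h\ \text{ for all }t\in T\big)\ge1-\alpha .
$$

The quality of the learner affects only the width. The next theorem allows the learner to concentrate around a misspecified target $\bar\gamma$.

**Theorem 5.3 (Width).** Let $\bar\gamma$ be a nonrandom $[0,1]$-valued family, and suppose $P(d(\hat g_1,\bar\gamma)\le\tau)\ge7/8$. With probability at least $1-\alpha/n-P(\max_\ell d(\hat\gamma_\ell,\bar\gamma)>\tau)$, we have

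$$
\hat h\le(1+\varepsilon)\frac{q(P,\bar\gamma)}{\sqrt n}+C\Big(\tau\sqrt{\frac{\log n}n}+\frac{\log^2n}{\varepsilon n}\Big)\quad\text{for all }\varepsilon\in(0,1],\tag{1}
$$

and

$$
\sqrt n\,\hat h\le q(P,\bar\gamma)+C\big(\tau\sqrt{\log n}+n^{-1/4}\log n\big).\tag{2}
$$

No variance is assumed to be bounded away from zero. If $\bar\gamma=\gamma$ and $\tau\sqrt{\log n}\to0$, finite-sample validity has no first-order cost. For one particular learner, even this rate is unnecessary.

**Corollary 5.4 (Efficiency at every distribution).** Set aside $\lceil\sqrt n\rceil$ observations. In each arm of this pilot sample, fit the $k$-nearest-neighbor conditional distribution function of Stone (1977), with $k$ the square root of the arm size, rounded up. Apply Algorithm 1 to the remaining data, with the learner that always returns this fit. For every $P\in\mathcal P$, the band has coverage at least $1-\alpha$ for all $n$, and $\sqrt n\,\hat h\le q(P)+o_P(1)$.

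**Optimality.** A *competing band* has the form $\check t\pm\check h$, $t\in T$, with arbitrary statistics as centers and half-width. It is *valid* on a class if its simultaneous coverage is at least $1-\alpha$ for each law in the class.

**Theorem 5.5 (Lower bounds).**

(a) Suppose a sequence of competing bands is valid on $\mathcal P$. If $P(\sqrt n\,\check h\le c)\to1$ at some $P\in\mathcal P$, then $c\ge q(P)$.

For (b) and (c), let $K=2$, $\pi_1=1/2$, $\mathcal Y=\mathbb Q$ and $\alpha\le1/8$, and let $T$ be the DTE at all thresholds. Write $\mathcal P(g,\tau)=\{P\in\mathcal P:d(g,\gamma)\le\tau\}$.

(b) Let $M\ge256$ be an integer with $M\log M\le n$, and let $\tau=1/(2\sqrt M)$. There is a predictor $g$ such that every band valid on $\mathcal P(g,\tau)$ satisfies

$$
P\Big(\check h\ge\frac\tau2\sqrt{\frac{\log M}n}\Big)\ge\frac12
$$

at some $P\in\mathcal P(g,\tau)$ with $q(P)=0$.

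(c) The same holds for $\tau=0$, with the lower bound $\check h\ge1/(8n)$.

On $\mathcal P(g,\tau)$, the learner that always returns $g$ satisfies the hypotheses of Theorem 5.3 with $\bar\gamma=\gamma$. So the middle term of (1) has the optimal order whenever $\tau\asymp n^{-a}$ with $0<a<1/2$. This holds even against competitors that know $g$ and $\tau$.

**Remark 5.6 (Empirical arm frequencies).** Let $\tilde\theta$ use the arm frequency $n_w/n$ in place of $\pi_w$. The difference

$$
\tilde\theta_y^{(w)}-\hat\theta_y^{(w)}=\Big(1-\frac{n_w}{n\pi_w}\Big)\frac1{n_w}\sum_{i:W_i=w}\big(1\{Y_i\le y\}-\hat\gamma^{(w)}_{\ell(i),y}(X_i)\big)
$$

is observed. The band can therefore be centered at $\tilde\theta$ after adding $\|\tilde\theta-\hat\theta\|_T$ to $\hat h$.

The first factor is $O_P(n^{-1/2})$. If $\max_\ell d(\hat\gamma_\ell,\gamma)\le\tau$, the average is uniformly $O_P(\tau+\sqrt{\log n/n})$, by DKW and by Hoeffding's inequality within folds. The limit in Theorem 5.1(a) and the first-order width are then unchanged.

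## 6. Conclusion

Regression-adjusted bands for distributional effects can be valid in finite samples for every learner while keeping the efficient width for good learners.

The results have limits. The constants in Algorithm 1 are explicit but very large, so the band as stated is too wide for ordinary sample sizes. Reducing them is the main practical task. Theorem 5.3 asks for accuracy on training sets of size about $n/\log n$. We do not claim that the term $n^{-1/4}\log n$ in (2) is optimal. Finally, we treat constant-width bands under independent assignment, and leave studentized bands and adaptive designs open.

## References

- Arlot, S., Blanchard, G., Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I. *Ann. Statist.*
- Austern, M., Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
- Belloni, A., Chernozhukov, V., Fernández-Val, I., Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica*.
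- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Byambadalai, U., Oka, T., Yasui, S. (2024). Estimating distributional treatment effects in randomized experiments: Machine learning for variance reduction. *ICML*.
- Byambadalai, U., Hirata, T., Oka, T., Yasui, S. (2025). On efficient estimation of distributional treatment effects under covariate-adaptive randomization. *ICML*.
- Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*
- Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*
- Chernozhukov, V., Fernández-Val, I., Melly, B., Wüthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *JASA*.
- Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
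- Derumigny, A., Girard, L., Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
- Hirata, T., Byambadalai, U., Oka, T., Yasui, S. (2026). Efficient inference for distributional treatment effects with partially observed outcomes. arXiv:2611.35570.
- Hsu, D., Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Kim, B., Barber, R. F. (2023). Black-box tests for algorithmic stability. *Inf. Inference*.
- Kuchibhotla, A. K., Balakrishnan, S., Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *JRSS B*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
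- Nemirovsky, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nissim, K., Raskhodnikova, S., Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Ramdas, A., Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
- Romano, J. P., Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*
- Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I., Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge.
- van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
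- Wager, S., Du, W., Taylor, J., Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *PNAS*.

# Appendix

Appendix A collects the tools, and Appendix B proves the results of Section 5.

## A. Key Tools

Put $\delta=\alpha/n$, and call an event *negligible* if its probability is at most $\delta/4$. The choice of $\lambda$ and the condition $n\ge JL$ give

$$
\lambda\ge14,\qquad n\ge16\lambda,\qquad \log(en)\le\lambda/4,\qquad 100Kn^2e^{-\lambda}\le\delta/4 .
$$

We use Hoeffding's inequality, the DKW inequality with the constant of Massart (1990), and the following standard facts (see Boucheron et al., 2013).

**(F1)** Consider a sum of independent centered variables bounded by $b$, with total variance $v$. Its absolute value exceeds $\sqrt{2v\lambda}+b\lambda/3$ with probability at most $2e^{-\lambda}$.

**(F2)** If $\bar V$ is the average of $k$ i.i.d. $[0,1]$-valued variables with mean $v$, then
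$$
P\big(|\sqrt{\bar V}-\sqrt v|>\sqrt{2\lambda/k}\big)\le2e^{-\lambda}.
$$
This follows from Bernstein's upper tail and the lower tail bound $P(\bar V<v-\sqrt{2v\lambda/k})\le e^{-\lambda}$.

**(F3)** A sum of independent $[0,1]$-valued variables with total mean at most one exceeds $\lambda+2$ with probability at most $e^{-\lambda}$. Indeed, its exponential has mean at most $e^{e-1}$.

**(F4)** If $P(U>U'+c)\le\eta$, then $Q_U(u)\le Q_{U'}(u+\eta)+c$.

**(F5)** Let $V$ be the supremum of the absolute values of a countable centered Gaussian family with variances at most $\sigma^2$. For $0<u<u'<1$, Gaussian isoperimetry gives
$$
Q_V(u')\le Q_V(u)+\sigma\{\Phi^{-1}(u')-\Phi^{-1}(u)\}.
$$

### A.1 Agreement implies closeness to a nonrandom predictor

**Lemma A.1.** Let $\hat g_1,\dots,\hat g_J$ be i.i.d. random predictors. There is a nonrandom predictor $g_0$ such that the following holds with probability at least $1-(2J+1)e^{-J/8}$. For every predictor $g$ and every $\rho\ge0$,

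$$
\#\{j:d(g,\hat g_j)\le\rho\}\ge3J/4\quad\Longrightarrow\quad d(g,g_0)\le3\rho+1/n .
$$

In particular, $g$ and $\rho$ may depend on the $\hat g_j$ in any way.

*Proof.* Let $r_*$ be the infimum of the radii $r\ge0$ for which some nonrandom predictor $g'$ has $P(d(g',\hat g_1)\le r)\ge1/2$. Choose $g_0$ with $P(d(g_0,\hat g_1)\le r_*+1/n)\ge1/2$. By the definition of $r_*$, every nonrandom $g'$ has $P(d(g',\hat g_1)<r_*)\le1/2$. Consider two events.

(i) More than $J/4$ of the fits lie within $r_*+1/n$ of $g_0$. By Hoeffding's inequality, this fails with probability at most $e^{-J/8}$.

(ii) For each $j$, fewer than $3J/4$ indices $j'$ have $d(\hat g_j,\hat g_{j'})<r_*$. Conditionally on $\hat g_j$, this fails for that $j$ with probability at most

$$
P\big(1+\mathrm{Bin}(J-1,\tfrac12)\ge3J/4\big)\le2P\big(\mathrm{Bin}(J,\tfrac12)\ge3J/4\big)\le2e^{-J/8}.
$$

Suppose both events hold and at least $3J/4$ fits are within $\rho$ of $g$. These fits are pairwise within $2\rho$, so (ii) forces $r_*\le2\rho$. By (i), one of them is within $r_*+1/n$ of $g_0$. The triangle inequality finishes the proof. ∎

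### A.2 A bootstrap comparison with numerical constants

**Lemma A.2.** Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $[-1,1]^p$, $p\ge3$, with covariance $\Sigma$. Let $S=\sum_i\xi_i$ and $G\sim N(0,n\Sigma)$. For every $a\in\mathbb R^p$,

$$
\big|E\max_j(S_j+a_j)-E\max_j(G_j+a_j)\big|\le6\log p\,\log(en).
$$

*Proof.* **Step 1 (Smoothing).** Let $F(x)=4\log\sum_je^{(x_j+a_j)/4}$. Then $0\le F(x)-\max_j(x_j+a_j)\le4\log p$. The vector $\nabla F$ is a probability vector. Each $\log\partial_jF$ is concave, and its gradient has $\ell_1$ norm at most $1/2$.

For $s\in(0,1)$, define

$$
F_s(x)=EF(x+\sqrt{1-s}\,G),\qquad u=\nabla F_s,\qquad v_j=\nabla\log u_j .
$$

Then $u$ is a probability vector and $\|v_j\|_1\le1/2$. Each $u_j$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa's theorem).

Write $G=\sqrt n\,\Sigma^{1/2}N$ with $N$ standard normal. Reweight the law of $N$ by the density $\partial_jF(x+\sqrt{1-s}\,G)/u_j(x)$, which is at most $1/u_j(x)$. By Gaussian integration by parts, the reweighted mean of $N$ is $\mu=\sqrt{n(1-s)}\,\Sigma^{1/2}v_j$. Jensen's inequality gives $e^{|\mu|^2}\le e^{|\mu|^2/2}/u_j$, so $|\mu|^2\le2\log(1/u_j)$. The entropy of $u$ is at most $\log p$. Hence, at every $x$,

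$$
\sum_ju_j\,v_j^\top\Sigma v_j\le H_s:=\min\Big\{\frac{2\log p}{n(1-s)},\frac14\Big\}.\tag{3}
$$

**Step 2 (Taylor remainder).** For $\|z\|_\infty\le2$, let $\mathcal E(x,z)=u(x+z)-u(x)-\nabla^2F_s(x)z$. By log-concavity and $|v_j\cdot z|\le1$,

$$
\mathcal E_j(x,z)\le u_j\big(e^{v_j\cdot z}-1-v_j\cdot z\big)\le\tfrac34u_j(v_j\cdot z)^2,
$$

where $u_j$ and $v_j$ are evaluated at $x$. The coordinates of $\mathcal E$ sum to zero, so its $\ell_1$ norm is twice the sum of their positive parts. Thus

$$
\|\mathcal E(x,z)\|_1\le\tfrac32\sum_ju_j(v_j\cdot z)^2 .\tag{4}
$$

**Step 3 (Interpolation).** Let $\varphi(s)=EF_s(\sqrt s\,S)$ and $\Lambda=\operatorname{tr}(\Sigma\nabla^2F_s)$. Put $x=\sqrt s\sum_{i<n}\xi_i$ and $\xi=\xi_n$, and let $\xi'$ be an independent copy of $\xi$. Exchangeability and Gaussian integration by parts give

$$
\varphi'(s)=\frac n{2\sqrt s}\Big\{E[\xi\cdot u(x+\sqrt s\,\xi)]-\sqrt s\,E\Lambda(x+\sqrt s\,\xi)\Big\}.
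$$

Expand $u$ around $x$ in the first two lines below, and around $x+\sqrt s\,\xi$ in the third. In each case the increment is independent of the base point, so (3) and (4) give

$$
\begin{aligned}
E[\xi\cdot u(x+\sqrt s\,\xi)]&=\sqrt s\,E\Lambda(x)+e_1,&|e_1|&\le\tfrac32sH_s,\\
E[\xi'\cdot u(x+\sqrt s\,\xi+\sqrt s\,\xi')]&=\sqrt s\,E\Lambda(x)+e_2,&|e_2|&\le3sH_s,\\
E[\xi'\cdot u(x+\sqrt s\,\xi+\sqrt s\,\xi')]&=\sqrt s\,E\Lambda(x+\sqrt s\,\xi)+e_3,&|e_3|&\le\tfrac32sH_s .
\end{aligned}
$$

The expression in braces equals $e_1-e_2+e_3$, so $|\varphi'(s)|\le3nH_s$. Splitting the integral at $s=1-1/n$ yields $|\varphi(1)-\varphi(0)|\le6\log p\log n+3/4$. Adding the smoothing error $4\log p$ proves the lemma. ∎

**Lemma A.3.** Let $\xi_i$ be i.i.d. centered vectors in $[-B,B]^p$, with $2p+1\le e^\lambda$, and let $G\sim N(0,n\operatorname{Cov}\xi_1)$. Consider the laws of

- $U=\|\sum_i\xi_i\|_\infty$;
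- $U^*=\|\sum_i\epsilon_i\xi_i\|_\infty$, conditionally on the $\xi_i$;
- $V=\|G\|_\infty$.

Outside a negligible event, any two of their quantile functions $Q,Q'$ satisfy

$$
Q(u)\le Q'(u+\eta)+8B\lambda^2/\eta\qquad\text{whenever }0<u<u+\eta<1 .
$$

*Proof.* Rescale so that $B=1$. Write $\Pi_A(r)=E(A-r)_+$, with the expectation conditional on the data when $A=U^*$. The map $x\mapsto(\|x\|_\infty-r)_+$ is the maximum of $0$ and the $2p$ functions $\pm x_j-r$. The vectors $\xi_i$ and $\epsilon_i\xi_i$ have the same covariance. So Lemma A.2 shows that both $\Pi_U(r)$ and $E\Pi_{U^*}(r)$ are within $\frac32\lambda^2$ of $\Pi_V(r)$.

We next show that $\zeta=\Pi_{U^*}(r)$ concentrates. Relabel the $2p+1$ coordinates so that $\zeta=E_\epsilon\max_j(a_j+\sum_i\epsilon_i\xi_{ij})$, and let $j^*$ be a maximizing index. Let $\zeta_i$ be the same quantity with the $i$-th summand deleted, and put $m_i=E_\epsilon[\epsilon_i\xi_{ij^*}]$. Jensen's inequality and evaluation at $j^*$ give $0\le\zeta-\zeta_i\le m_i\le1$. The maximal inequality for sub-Gaussian variables gives

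$$
\|m\|_2^2=E_\epsilon\sum_im_i\epsilon_i\xi_{ij^*}\le E_\epsilon\max_j\sum_im_i\epsilon_i\xi_{ij}\le\|m\|_2\sqrt{2\lambda}.
$$

Hence $\sum_i(\zeta-\zeta_i)^2\le2\lambda$.

The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) states that, for all real $s$,

$$
\operatorname{Ent}(e^{s\zeta})\le\sum_iE\big[e^{s\zeta}\phi(-s(\zeta-\zeta_i))\big],\qquad\phi(x)=e^x-1-x .
$$

For $|s|\le1$ the right side is at most $2\lambda s^2Ee^{s\zeta}$. Herbst's argument gives $\log Ee^{\pm(\zeta-E\zeta)}\le2\lambda$. Therefore $P(|\zeta-E\zeta|>3\lambda)\le2e^{-\lambda}$.

Apply this at $r=0,1,\dots,n$. The function $\Pi_{U^*}-E\Pi_{U^*}$ is 1-Lipschitz, constant for $r\le0$, and zero for $r\ge n$. Outside a negligible event it is therefore bounded in absolute value by $3\lambda+1$ everywhere. Any two of the three functions $\Pi$ then differ by at most $4\lambda^2$.

Finally, $\Pi_A(r)-\Pi_A(r+h)=\int_r^{r+h}P(A>x)\,dx$. For any two of the three laws, it follows that $P(A>r+h)\le P(A'>r)+8\lambda^2/h$. Take $r=Q_{A'}(u+\eta)$ and $h=8\lambda^2/\eta$. ∎

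### A.3 Reduction to a finite-dimensional i.i.d. sum

**Lemma A.4.** Let $g$ be a nonrandom predictor. Put $S_g^*=\sum_i\epsilon_i\psi(Z_i;g)$ and

$$
\rho=\max_\ell d(\hat\gamma_\ell,g),\qquad R_g=b\big(\rho\sqrt{2Ln\lambda}+2L\lambda\big).
$$

There is a nonrandom finite set $T_g\subset T$ with $2|T_g|+1\le e^\lambda$ such that, outside a negligible event:

(i) $\|n(\hat\theta-\theta)-S_g\|_\infty\le R_g$;

(ii) $n\|\hat\theta-\theta\|_T\le\|S_g\|_{T_g}+6R_g$;

(iii) $P_\epsilon\big(\big|\|\hat S^*\|_T-\|S_g^*\|_{T_g}\big|>10R_g\big)\le\delta$.

*Proof.* **Step 1 (Replacing the fits).** For $i\in I_\ell$, the $(w,y)$ coordinate of $\Psi(Z_i;\hat\gamma_\ell)-\Psi(Z_i;g)$ is

$$
\Delta_i=\Big(1-\frac{1\{W_i=w\}}{\pi_w}\Big)\big(\hat\gamma^{(w)}_{\ell,y}-g_y^{(w)}\big)(X_i).
$$

Given $\hat\gamma_\ell$, these variables are independent and centered. They are bounded by $b$ and have variance at most $b\,d(\hat\gamma_\ell,g)^2$. As $(w,y)$ varies, at most $K(2n+1)$ distinct functions occur. By (F1) and (F2), simultaneously for all $\ell,w,y$,

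$$
\Big|\sum_{i\in I_\ell}\Delta_i\Big|\le\rho\sqrt{2b|I_\ell|\lambda}+\frac{b\lambda}3,\qquad
\Big(\sum_{i\in I_\ell}\Delta_i^2\Big)^{1/2}\le b\big(\rho\sqrt{|I_\ell|}+\sqrt{2\lambda}\big),
$$

except with probability $12Kn^2e^{-\lambda}$.

Summing the first bound over folds, with $\sum_\ell\sqrt{|I_\ell|}\le\sqrt{Ln}$, gives (i). The second bound and Hoeffding's inequality in each fold give $\sup_{w,y}|\sum_i\epsilon_i\Delta_i|\le R_g$, except with $P_\epsilon$-probability $6Kn^2e^{-\lambda}$.

**Step 2 (Centering).** Apply DKW to the term $1\{W=w,Y\le y\}/\pi_w$ of $\Psi$, treating outcomes in other arms as $+\infty$. Apply Hoeffding's inequality to the remaining term, which has range of length at most $b$ and at most $n+1$ versions per arm. This gives $\|S_g\|_\infty\le b\sqrt{2n\lambda}$, except with probability $2K(n+2)e^{-\lambda}$.

Also, $|\sum_i\epsilon_i|\le\sqrt{2n\lambda}$ except with $P_\epsilon$-probability $2e^{-\lambda}$. By (i), $n\ge16\lambda$ and $R_g\ge4b\lambda$,

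$$
\|\hat\theta-\theta\|_\infty\Big|\sum_i\epsilon_i\Big|\le2b\lambda+R_g/2\le R_g .
$$

Together with Step 1, this gives $P_\epsilon(\|\hat S^*-S_g^*\|_\infty>2R_g)\le\delta$.

**Step 3 (Discretization).** For each $w$, intersect the intervals $\{y:\lfloor n\theta_y^{(w)}\rfloor=k\}$, $0\le k\le n$, with the intervals on which $g^{(w)}$ is constant. This gives at most $2n+1$ cells. For a cell $A$, let $A^\circ$ be $A$ without its left endpoint. Then $P(Y(w)\in A^\circ)\le1/n$.

By (F3), except with probability $K(2n+1)e^{-\lambda}$, each $A^\circ$ contains at most $\lambda+2$ outcomes from its arm. For $y,y'$ in one cell we then have

$$
\sum_i\big|\psi_y^{(w)}(Z_i;g)-\psi_{y'}^{(w)}(Z_i;g)\big|\le b(\lambda+2)+1\le R_g/2 .
$$

Call two contrasts equivalent if they have the same coefficients, arms and cells. Let $T_g$ contain one member of $T$ from each class. Then $|T_g|\le(3K(2n+1))^4$, so $2|T_g|+1\le(9Kn)^4\le e^\lambda$.

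For both $S_g$ and $S_g^*$, the seminorms $\|\cdot\|_T$ and $\|\cdot\|_{T_g}$ differ by at most $2R_g$. Since $\|\cdot\|_T\le4\|\cdot\|_\infty$, (ii) and (iii) follow. The exceptional probabilities for the data sum to less than $100Kn^2e^{-\lambda}$. ∎

## B. Proofs for Section 5

### Proof of Theorem 5.1

**Part (a).** Define a predictor $g$ by freezing $\gamma_y^{(w)}$ at one point of each nonempty interval $A=\{y:\lfloor n\theta_y^{(w)}\rfloor=k\}$. For $y\in A$,

$$
|g_y^{(w)}(X)-\gamma_y^{(w)}(X)|\le P(Y(w)\in A^\circ\mid X).
$$

The right side lies in $[0,1]$ and has mean at most $1/n$. Hence $d(g,\gamma)\le n^{-1/2}$. By (F3), $\|S_g-S_\gamma\|_\infty\le b(\lambda+2)$ outside a negligible event. Lemma A.4(i) now gives the stated bound.

For the weak convergence, regard $\Psi(Z;\gamma)$ as a function of $(W,Y,\gamma(X))$, where $\gamma(X)$ is a $K$-tuple of distribution functions. In these variables the function class does not depend on $P$. The indicators $1\{Y\le y\}$ and the evaluation maps $F\mapsto F(y)$ increase pointwise in $y$, so both families are VC-subgraph classes. The score class is therefore bounded and has polynomial uniform covering numbers. Such a class is Donsker uniformly over all laws (van der Vaart and Wellner, 1996, Theorem 2.8.3).

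**Part (b). Step 1 (Construction).** Write $\tau=\tau_n$, $M=\lfloor n^{1/8}\rfloor$ and $N=\lfloor\sqrt n\rfloor$. Let $X$ encode $(A,H_1,\dots,H_M)$, where $A$ is uniform on $\{1,\dots,N\}$ and the $H_k$ are uniform signs, all independent. Let each $Y(w)$ be uniform on $\{1,\dots,M\}$ and independent of $X$. Then $\gamma_k^{(w)}=k/M$.

The supervised method rounds $M$ times the mean training label to an integer $k$. If $k\notin[M/4,3M/4]$, it predicts $k/M$. Otherwise it predicts

$$
k/M+\tau\,s_{k,A}H_k ,
$$

where $s_{k,a}$ is the sign of the sum of $H_{ik}$ over training points with $A_i=a$. Ties are broken by the first summand, and an empty sum has sign $+1$.

By DKW and Chernoff bounds, two things hold with probability tending to one. The rounding recovers every threshold $k\in\{0,\dots,M\}$ in every training set. Each combination of fold, arm and value of $A$ contains between $n/(5N)$ and $n/N$ units. Condition on values of $(A_i,W_i,Y_i)_{i\le n}$ with these properties. Then $d(\hat\gamma_\ell,\gamma)\le\tau$.

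**Step 2 (The true error).** For $k\in[M/4,3M/4]$, the $(1,k)$ coordinate of $n(\hat\theta-\theta)-S_\gamma$ is $\tau V_k$, where

$$
V_k=\sum_{a=1}^NV_{ka},\qquad V_{ka}=s_2(D_1'-D_1)+s_1(D_2'-D_2).
$$

Here $D_\ell$ and $D_\ell'$ are the sums of $H_{ik}$ over units in fold $\ell$ with $A_i=a$, in arms 1 and 2 respectively. The variable $s_\ell$ is the tie-broken sign of $D_\ell$.

The $V_{ka}$ are independent over $(k,a)$ and centered, with $E|V_{ka}|^3=O((n/N)^{3/2})$. A sum of $m$ uniform signs has expected absolute value at least $\sqrt{m/2}$, by the sharp Khintchine inequality. Therefore

$$
EV_{ka}^2=\#\{i:A_i=a\}+2E|D_1|\,E|D_2|\ge\#\{i:A_i=a\}+\frac n{5N}.
$$

So $\operatorname{Var}V_k\ge1.2n$. By the Berry–Esseen theorem, for large $n$,

$$
P\big(V_k>\sqrt{2.3\,n\log M}\big)\ge1-\Phi\Big(\sqrt{\tfrac{2.3}{1.2}\log M}\Big)-O(n^{-1/4})\ge M^{-0.97}.
$$

The $V_k$ are independent and number about $M/2$. Hence $\max_kV_k>\sqrt{2.3\,n\log M}$ with probability tending to one. Since $2.3/8>1/4$, the first claim follows.

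**Step 3 (The bootstrap).** The arm-1 coordinates of $\hat S^*$ consist of three terms. The terms $\sum_i\epsilon_i\psi(Z_i;\gamma)$ and $-(\hat\theta-\theta)\sum_i\epsilon_i$ are uniformly $O_P(\sqrt n)$, by the covering bound in part (a) and boundedness of $\hat\theta$. Given the data, the third term is either zero or $\tau$ times a sum of $n$ independent signs. Hoeffding's inequality and a union bound give

$$
n\hat Q(1-\alpha)\le\tau\sqrt{2.1\,n\log M}+O_P(\sqrt n).
$$

Step 2 gives $n\|\hat\theta-\theta\|_T\ge\tau\sqrt{2.3\,n\log M}-O_P(\sqrt n)$. If $\tau\sqrt{\log n}\to\infty$, the coverage therefore tends to zero. ∎

### Proof of Theorem 5.2

**Part (a).** We have $|I_\ell|\ge n/(2L)$ and $|I_\ell\cap B_j|\le n/(JL)+1\le n/(4L)$. Hence $|I_\ell\setminus B_j|\ge n/(4L)$.

The observations in $I_\ell\setminus B_j$ are independent of the pair $(\hat\gamma_\ell,\hat g_j)$. Apply (F2) conditionally on this pair to each of the at most $K(2n+1)$ distinct squared differences. Since $JL\le n$, outside a negligible event

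$$
|\hat d_{\ell j}-d(\hat\gamma_\ell,\hat g_j)|\le\sqrt{8L\lambda/n}\qquad\text{for all }\ell,j.\tag{5}
$$

Each $\hat\gamma_\ell$ is then within $\hat D+\sqrt{8L\lambda/n}$ of at least $3J/4$ refits. The refits are i.i.d., so Lemma A.1 provides a nonrandom $g_0$. Outside a second negligible event,

$$
\max_\ell d(\hat\gamma_\ell,g_0)\le3\hat D+3\sqrt{8L\lambda/n}+1/n\le3\hat D+9\sqrt{L\lambda/n}.
$$

It follows that

$$
R_{g_0}\le b\big\{3\sqrt2\,\hat D\sqrt{Ln\lambda}+(9\sqrt2+2)L\lambda\big\}\le n\hat r .
$$

Lemma A.4(i), which excludes a third negligible event, proves (a).

**Part (b).** If $n<JL$ there is nothing to prove. Otherwise apply Lemma A.3 with $B=4b$ to the vectors $\xi_i=(t(\psi(Z_i;g_0)))_{t\in T_{g_0}}$. This excludes a fourth negligible event. Here $U=\|S_{g_0}\|_{T_{g_0}}$ and $U^*=\|S^*_{g_0}\|_{T_{g_0}}$.

The number $c=Q_U(1-\alpha+\delta)$ is nonrandom, and $P(U>c)\le\alpha-\delta$. Outside the four negligible events, for every $\eta\in[\delta,\alpha/10]$,

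$$
c\le Q_{U^*}(1-\alpha+2\eta)+\frac{32b\lambda^2}\eta\le n\hat Q(1-\alpha+3\eta)+10R_{g_0}+\frac{32b\lambda^2}\eta .
$$

The second inequality uses Lemma A.4(iii) and (F4), conditionally on the data and the fits. If also $U\le c$, Lemma A.4(ii) gives

$$
n\|\hat\theta-\theta\|_T\le c+6R_{g_0}\le n\hat h .
$$

The total failure probability is at most $(\alpha-\delta)+4(\delta/4)=\alpha$. ∎

### Proof of Theorem 5.3

Write $q=q(P,\bar\gamma)$, which we may assume finite. The hypothesis implies that some nonrandom predictor $g$ has $d(g,\bar\gamma)\le\tau$. By Hoeffding's inequality, at least $3J/4$ refits are within $\tau$ of $\bar\gamma$, except with probability $e^{-J/32}\le\delta/4$.

Exclude this exceptional event, the failure of (5), and the negligible events of Lemmas A.3 and A.4 for $g$. Suppose also that $\max_\ell d(\hat\gamma_\ell,\bar\gamma)\le\tau$. Then $\hat D\le2\tau+\sqrt{8L\lambda/n}$ and $\max_\ell d(\hat\gamma_\ell,g)\le2\tau$. So

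$$
\hat r+R_g/n\le C\big(\tau\sqrt{\lambda/n}+\lambda/n\big).
$$

Let $V=\sqrt n\,\|\mathbb G_g\|_{T_g}$. For $\eta\in[\delta,\alpha/10]$, Lemma A.4(iii), (F4) and Lemma A.3 give

$$
n\hat Q(1-\alpha+3\eta)\le Q_V(1-\alpha+5\eta)+32b\lambda^2/\eta+10R_g .
$$

Realize $\mathbb G_g$ and $\mathbb G_{\bar\gamma}$ as jointly Gaussian, with the joint covariance of the two scores. Each $t(\mathbb G_g-\mathbb G_{\bar\gamma})$ has standard deviation at most $4\tau\sqrt b$. Thus $\|\mathbb G_g-\mathbb G_{\bar\gamma}\|_{T_g}\le8\tau\sqrt{b\lambda}$, except with probability $2|T_g|e^{-2\lambda}\le\eta$.

Let $\sigma^2=\sup_{t\in T}\operatorname{Var}t(\mathbb G_{\bar\gamma})$. By (F4), (F5) and $6\eta\le0.6\alpha$,

$$
n^{-1/2}Q_V(1-\alpha+5\eta)\le q+C\sigma\eta+8\tau\sqrt{b\lambda}.
$$

Combining these bounds, for all $\eta\in[\delta,\alpha/10]$,

$$
\hat h\le\frac q{\sqrt n}+C\Big(\frac{\sigma\eta}{\sqrt n}+\tau\sqrt{\frac\lambda n}+\frac{\lambda^2}{\eta n}\Big).
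$$

We have $\lambda\le C\log n$, $\sigma\le4b$ and $\sigma\le q/\Phi^{-1}(1-\alpha/2)$. Taking $\eta=\max\{\delta,\varepsilon/C'\}$ for a large enough constant $C'$ gives (1). Taking $\eta=\max\{\delta,\alpha n^{-1/4}(\log n)/20\}$ gives (2). ∎

### Proof of Corollary 5.4

Let $g$ be the pilot fit. If an arm is absent from the pilot, use a point mass at zero for that arm. Conditionally on the pilot, Theorem 5.2 gives coverage, and Theorem 5.3 applies with $\bar\gamma=g$ and $\tau=0$. It remains to show that $q(P,g)\le q(P)+o_P(1)$.

Stone (1977) shows that $k$-nearest-neighbor regression from $m$ points is $L^2$-consistent for every law with bounded response, provided $k\to\infty$ and $k/m\to0$. Apply this to $1\{Y\le y\}$ and $1\{Y<y\}$ at the points of a finite quantile grid. Both $g_y$ and $\gamma_y$ are monotone in $y$. Bracketing between grid points and then refining the grid gives $d(g,\gamma)\to0$ in probability.

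A $[0,1]$-valued family that is monotone in $y$ has $L^2$ covering numbers $O(\varepsilon^{-2})$. So the Gaussian process $\mathbb G_g-\mathbb G_\gamma$ has covering numbers at most $C\varepsilon^{-4}$ and standard deviations at most $\sqrt b\,d(g,\gamma)$. Dudley's entropy bound shows that

$$
e_n:=E\big[\|\mathbb G_g-\mathbb G_\gamma\|_T\mid g\big]\to0
$$

in probability. Markov's inequality, (F4) and (F5) give $q(P,g)\le q(P)+C\sqrt{e_n}$ once $\sqrt{e_n}\le\alpha/2$. ∎

### Proof of Theorem 5.5

**Part (a).** Let $f_1(X)$ and $f_2(Z)$ be bounded, with $Ef_1=0$ and $E[f_2\mid X,W]=0$. For small $s$, the law $dP_s=(1+sf_1)(1+sf_2)\,dP$ is the observed-data law of an experiment in $\mathcal P$. The scores $f_1+f_2$ form a linear space.

Since $\theta(P_s)=E_{P_s}\Psi(Z;\gamma)$ with $\gamma$ held at its value under $P$, the derivative of $\theta(P_s)$ at zero is $E[\psi(Z;\gamma)(f_1+f_2)]$. Each coordinate of $\psi(Z;\gamma)$ is itself a score of this form. Hence $\psi(Z;\gamma)$ is the efficient influence function.

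Fix a finite $T'\subset T$. Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) with the loss $1\{\|x\|_\infty>c\}$. It gives

$$
P(\|\mathbb G_\gamma\|_{T'}>c)\le\sup_I\liminf_n\max_IP_{1/\sqrt n}\Big(\sqrt n\max_{t\in T'}\big|\check t-t(\theta(P_{1/\sqrt n}))\big|>c\Big),
$$

where $I$ ranges over finite sets of such paths. By contiguity, $\sqrt n\,\check h\le c$ with probability tending to one along each path. Validity then bounds the right side by $\alpha$. Letting $T'$ increase to $T$ gives $q(P)\le c$.

**Part (b). Step 1 (A family of laws).** Let $X$ be uniform on $[0,M)$, and let $Y(w)=2\lfloor X\rfloor+\beta_w$ with $\beta_w\in\{0,1\}$. Under $P_*$, the $\beta_w$ are fair coins independent of $X$. Let $g$ be the conditional distribution function under $P_*$. It has $2M\le n$ jumps, so it is a predictor.

At any threshold, changing the conditional law of $\beta_w$ changes $\gamma$ by at most $1/2$, and only on a set of probability $1/M$. So all laws of this form belong to $\mathcal P(g,\tau)$.

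**Step 2 (The band is wide under $P_*$).** Put $\nu=\sqrt{M\log M/n}\le1$. For $0\le k<M$, let $P_k$ agree with $P_*$ except that $P(\beta_1=0\mid X)=(1+\nu)/2$ when $\lfloor X\rfloor=k$. The DTE is zero under $P_*$. Under $P_k$ it equals $\nu/(2M)$ at $y=2k$.

Let $\mathcal L_k$ be the likelihood ratio of the sample under $P_k$ relative to $P_*$. Then

$$
E_*\mathcal L_k\mathcal L_{k'}=1\quad(k\ne k'),\qquad E_*\mathcal L_k^2=\Big(1+\frac{\nu^2}{2M}\Big)^n\le\sqrt M .
$$

The uniform mixture of the $P_k^n$ therefore has $\chi^2$ divergence at most $M^{-1/2}$ from $P_*^n$. Its total variation distance from $P_*^n$ is at most $\frac12M^{-1/4}\le1/8$.

If the band contains the zero function and $\check h<\nu/(4M)$, then it misses the DTE of every $P_k$. By validity, this event has probability at most $\alpha$ under the mixture. Using validity at $P_*$ as well,

$$
P_*\big(\check h<\nu/(4M)\big)\le2\alpha+1/8\le3/8 .
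$$

**Step 3 (Transfer to a law with $q=0$).** Split $[0,M)$ into $N\ge8n^2$ equal intervals. Let $f$ be constant on each, with independent fair values in $\{0,1\}$. Under $P_f$, set $\beta_1=\beta_2=f(X)$. Both potential outcomes are then the same function of $X$. The efficient DTE score vanishes, so $q(P_f)=0$.

Averaged over $f$, the sample has the same conditional law given the $X_i$ as under $P_*$, unless two $X_i$ fall in the same interval. That event has probability at most $n^2/N\le1/8$. Hence some $f$ has $P_f(\check h\ge\nu/(4M))\ge1/2$. Finally, $\nu/(4M)=\frac\tau2\sqrt{\log M/n}$.

**Part (c).** Let $X\in\{0,1\}$, $Y(1)=X$ and $Y(2)=0$, and let $g$ be the corresponding conditional distribution function. Compare the laws with $P(X=1)=0$ and $P(X=1)=1/(4n)$. Both lie in $\mathcal P(g,0)$, and the first has $q(P)=0$. Their DTEs at zero differ by $1/(4n)$, and the two sample laws are within $1/4$ in total variation. The argument of Step 2 gives $P(\check h<1/(8n))\le2\alpha+1/4\le1/2$ under the first law. ∎
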